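# A Short Proof of Local Linear Convergence for Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Delmas and Obozinski (2019) showed that, for a small regularization parameter, Sparse Reduced-Rank Regression satisfies a proximal Polyak-Łojasiewicz inequality near its optima, so that proximal gradient descent with line search converges linearly there. We give a short proof of this result, with slightly better constants and weaker assumptions. One polar decomposition and one completed square show that the loss satisfies the strong convexity inequality between any two nearly optimal points, once one of them has been rotated. The regularizer is unaffected by the rotation, and the result follows. The proof needs no Hessian, no decomposition into cones and no perturbation theory for the minimizers.

## 1 Introduction

Learning a low-rank matrix through its factors makes iterations cheap, but the resulting objective is non-convex and its minima are not isolated. A basic example is Sparse Reduced-Rank Regression (SRRR). Given $X\in\mathbb R^{n,p}$, $Y\in\mathbb R^{n,k}$ and $\lambda\ge0$, it reads

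$$\min_{W\in\mathbb R^{p,k}:\ \operatorname{rank}(W)\le r}\ \tfrac12\|Y-XW\|^2+\lambda\|W\|_{1,2},\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm and $\|W\|_{1,2}$ is the sum of the Euclidean norms of the rows. The case $\lambda=0$ is Reduced-Rank Regression (RRR).

Dubois, Delmas and Obozinski (2019), hereafter DDO, write $W=UV^T$ and eliminate $V$. Their main result, stated in their Corollaries 8 to 10, is a proximal Polyak-Łojasiewicz (PŁ) inequality for the remaining function of $U$, together with the linear rate that it implies. It holds near the optima for small $\lambda$, with constants determined by a spectral gap.

In this paper, we derive this result from a single algebraic inequality, Lemma 1. We obtain the PŁ inequality in Corollary 3 and the rate in Corollary 4. With the notation of Section 3, and for the same range $0\le\mu<\nu_X(1-s_{r+1}^2/s_r^2)$, the results compare as follows.

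| | DDO | This paper |
|---|---|---|
| Proximal PŁ constant | $\min(\frac1{2t},\mu)$ | $\min(\frac1t,\mu)$ |
| Contraction factor | $1-\min(\frac12,\frac{\beta\mu}{L_X})$ | $1-\frac{\beta\mu}{L_X}$ |
| Non-zero singular values | all distinct | $s_r>s_{r+1}$ |

Our threshold on $\lambda$ depends on $\mu$. The wording of DDO places the threshold before $\mu$, but we show that the PŁ inequality is false in that order.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the main results, whose entire proof is Appendix A. Section 5, which is not needed for that proof, discusses the threshold and recovers DDO's theorem on strong convexity on cones as a consequence.

## 2 Related Work

Bunea et al. (2012) and Chen and Huang (2012) solve Problem (1) by alternating between the two factors. The formulation, the algorithm and the form of the results below are those of DDO. Erichson et al. (2018) eliminate an orthonormal factor in the same way for sparse PCA.

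The proof of DDO, outlined in their Section 5, is the only earlier one that we know of. It changes variables to make the data diagonal and covers the space with cones indexed by the orthogonal group. It then establishes local smoothness and strong convexity on each cone and transfers them to the original variables. Finally, it passes to $\lambda>0$ with a stability theorem of Bonnans and Shapiro (1998). We replace these steps with Lemma 1 and a compactness argument.

General tools for non-isolated minima have appeared since. Rebjock and Boumal (2023) relate the PŁ inequality to quadratic growth for $C^2$ functions, which excludes the group-Lasso penalty. Josz and Ouyang (2026) reduce the computation of Kurdyka-Łojasiewicz exponents of invariant functions to a subspace transversal to the orbit, and obtain the exponent $1/2$ for unregularized low-rank approximation. To reach the constants above along either route, one would still have to prove a sharp growth or curvature estimate.

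Several ideas that we use are known. Comparing factors after an orthogonal alignment is standard (Chen and Wainwright, 2015; Tu et al., 2016), and it underlies the cones of DDO. Requiring the strong convexity inequality only towards a minimizer is the quasi-strong convexity of Necoara et al. (2019). Alimisis and Vandereycken (2022, 2024) prove Riemannian versions of it for the eigenvalue problem and the polar decomposition. Testing the proximal model on a segment leading to a minimizer is a classical device (Nesterov, 2013). The passage from a proximal PŁ inequality to a rate follows Karimi et al. (2016) and Csiba and Richtárik (2017); see Cortild and Ketels (2026) for sharp rates under related conditions. Our contribution is the choice of alignment in Lemma 1, which yields the sharp constant without any second-order calculation.

## 3 Reformulation and algorithm

### 3.1 The objective as a function of one factor

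Let $\mathcal O_r$ be the orthogonal group and let $\mathrm{St}:=\{V\in\mathbb R^{k,r}:V^TV=I_r\}$. For $U\in\mathbb R^{p,r}$ and $V\in\mathrm{St}$, define

$$\phi(U,V):=\tfrac12\|XU\|^2-\langle Y^TXU,V\rangle,\qquad f(U):=\min_{V\in\mathrm{St}}\phi(U,V),\qquad F^\lambda:=f+\lambda h.\tag{2}$$

Here $h:\mathbb R^{p,r}\to[0,\infty)$ is any convex function such that $h(UR)=h(U)$ for all $R\in\mathcal O_r$. The function $f$ has the same invariance. For $h=\|\cdot\|_{1,2}$, minimizing $F^\lambda$ is equivalent to Problem (1).

We recall the solution of the Procrustes problem. If $N=R_1\Sigma R_2^T$ is a singular value decomposition with $R_1\in\mathrm{St}$ and $R_2\in\mathcal O_r$, then the maximum of $\langle N,V\rangle$ over $\mathrm{St}$ is the trace norm $\|N\|_*$, and it is attained at $R_1R_2^T$. Thus $f(U)=\frac12\|XU\|^2-\|Y^TXU\|_*$. Let $V_U$ be such a maximizer for $N=Y^TXU$. Its range contains that of $N$, so

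$$(I-V_UV_U^T)\,Y^TXU=0.\tag{3}$$

Like DDO, we write $\nabla f(U):=X^TXU-X^TYV_U$. Since $\phi$ is quadratic in its first argument, for every $D\in\mathbb R^{p,r}$,

$$f(U+D)\le\phi(U+D,V_U)=f(U)+\langle\nabla f(U),D\rangle+\tfrac12\|XD\|^2.\tag{4}$$

Where $Y^TXU$ has rank $r$, the function $f$ is $C^\infty$ because $\|N\|_*=\operatorname{tr}\big((N^TN)^{1/2}\big)$, and (4) shows that $\nabla f(U)$ is its gradient.

### 3.2 The optima of RRR

We assume that $X^TX$ is invertible, with smallest and largest eigenvalues $\nu_X$ and $L_X$. Put $M:=(X^TX)^{1/2}$ and $B:=M^{-1}X^TY$. Then $Y^TX=B^TM$, $\|MD\|=\|XD\|$, and

$$\phi(U,V)=\tfrac12\|MUV^T-B\|^2-\tfrac12\|B\|^2.\tag{5}$$

In particular, $\phi$, $f$ and $F^\lambda$ have compact sublevel sets. We denote the minimal values of $f$ and $F^\lambda$ by $f^*$ and $F^{\lambda,*}$.

Let $s_1\ge s_2\ge\dots$ be the singular values of $B$, padded with zeros. We assume that $s_r>s_{r+1}$ and set

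$$\mu_*:=\nu_X\Big(1-\frac{s_{r+1}^2}{s_r^2}\Big).$$

By the Eckart-Young theorem, the unique matrix of rank at most $r$ closest to $B$ is its truncated singular value decomposition $P_rS_rQ_r^T$. By (5), the minimizers of $\phi$ are therefore the solutions of $MUV^T=P_rS_rQ_r^T$, namely

$$\{(U_*R,\ Q_rR):R\in\mathcal O_r\},\qquad\text{where }U_*:=M^{-1}P_rS_r.\tag{6}$$

### 3.3 Proximal gradient descent with line search

For $t>0$, the model of $F^\lambda$ at $U$ and the associated decrease function are

$$\tilde F^\lambda_{t,U}(U'):=f(U)+\langle\nabla f(U),U'-U\rangle+\tfrac1{2t}\|U'-U\|^2+\lambda h(U'),$$

$$\gamma_t(U):=\tfrac1t\Big[F^\lambda(U)-\min_{U'}\tilde F^\lambda_{t,U}(U')\Big].$$

For $\lambda=0$, we have $\gamma_t(U)=\frac12\|\nabla f(U)\|^2$.

Fix $\beta\in(0,1)$. Given an iterate $U_j$ and the previous step size $t_{j-1}$, the algorithm of DDO starts from $t=t_{j-1}$ or $t=t_{j-1}/\beta$, chosen at random. It multiplies $t$ by $\beta$ until the minimizer $U_+$ of $\tilde F^\lambda_{t,U_j}$ satisfies

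$$F^\lambda(U_+)\le\tilde F^\lambda_{t,U_j}(U_+).\tag{LS}$$

It then sets $t_j:=t$ and $U_{j+1}:=U_+$. Our results hold for every outcome of the random choices.

## 4 Local convergence analysis

### 4.1 A key inequality

By (4), $f$ would be strongly convex if $V$ could be frozen at $V_U$. We therefore bound what is gained by re-optimizing $V$ at a second point $U'$. The bound involves

$$a(V):=\|B(I-VV^T)\|_{\mathrm{op}}\qquad\text{and}\qquad b(V,U'):=\sigma_{\min}(V^TY^TXU'),$$

where $\|\cdot\|_{\mathrm{op}}$ and $\sigma_{\min}$ denote the largest and smallest singular values.

**Lemma 1.** *Let $U,U'\in\mathbb R^{p,r}$, $a:=a(V_U)$ and $b:=b(V_U,U')$. If $b>0$, there is $R\in\mathcal O_r$ such that $D:=U'R-U$ satisfies*

$$f(U')\ge f(U)+\langle\nabla f(U),D\rangle+\frac12\Big(1-\frac{a^2}{b}\Big)\|XD\|^2.$$

The proof is in Appendix A.1. Instead of bringing $U'R$ as close as possible to $U$, we choose $R$ so that $V_U^TY^TXU'R$ is symmetric positive definite. Any gain must then come from the part of $Y^TXU'R$ orthogonal to the range of $V_U$, and that part is controlled by $a$.

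### 4.2 Local strong convexity up to a rotation

At the optima of RRR, $a=s_{r+1}$ and $b=s_r^2$, which explains the value of $\mu_*$. Continuity gives the following result, proved in Appendix A.2.

**Theorem 2.** *For every $0\le\mu<\mu_*$, there is $\delta>0$ with the following property. If $f(U)$ and $f(U')$ are at most $f^*+\delta$, then $Y^TXU$ has rank $r$, and there is $R\in\mathcal O_r$ such that $D:=U'R-U$ satisfies*

$$f(U')\ge f(U)+\langle\nabla f(U),D\rangle+\tfrac\mu2\|D\|^2.\tag{7}$$

### 4.3 The Polyak-Łojasiewicz inequality and linear convergence

Given $\mu$ and $\delta$ as in Theorem 2, define

$$\bar\lambda:=\delta/h(U_*)\in(0,\infty]\qquad\text{and}\qquad\mathcal V^\lambda:=\{U:F^\lambda(U)\le f^*+\delta\}.$$

For $0\le\lambda<\bar\lambda$, we have $F^{\lambda,*}\le F^\lambda(U_*)<f^*+\delta$. Hence the sublevel set $\mathcal V^\lambda$ is a neighborhood of the set of minimizers of $F^\lambda$.

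Since $f\le F^\lambda$, Theorem 2 applies to any two points of $\mathcal V^\lambda$. In particular, $U'$ can be a minimizer of $F^\lambda$, and we do not need to know how it varies with $\lambda$. This gives the main results, proved in Appendices A.3 and A.4.

**Corollary 3.** *Let $0\le\mu<\mu_*$ and $0\le\lambda<\bar\lambda$. For all $t>0$ and $U\in\mathcal V^\lambda$,*

$$\gamma_t(U)\ge\min\big(\tfrac1t,\mu\big)\,\big[F^\lambda(U)-F^{\lambda,*}\big].$$

*In particular, $\frac12\|\nabla f(U)\|^2\ge\mu\,[f(U)-f^*]$ on $\mathcal V^0$.*

**Corollary 4.** *Let $0\le\mu<\mu_*$ and $0\le\lambda<\bar\lambda$. If $U_j\in\mathcal V^\lambda$ and $t_{j-1}>\beta/L_X$, then $U_{j+1}\in\mathcal V^\lambda$, $t_j>\beta/L_X$ and, with $\rho:=\beta\mu/L_X$,*

$$F^\lambda(U_{j+1})-F^{\lambda,*}\le(1-\rho)\big[F^\lambda(U_j)-F^{\lambda,*}\big].$$

Corollary 3 also covers stochastic block coordinate descent. For $h=\|\cdot\|_{1,2}$ and $t=1/L_X$, the model separates over the rows and, by (4), lies above $F^\lambda$. Minimizing it over one uniformly chosen row never increases $F^\lambda$, and decreases it by at least $t\gamma_t(U)/p$ in expectation. The expected gap therefore contracts by the factor $1-\mu/(pL_X)$ on $\mathcal V^\lambda$.

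## 5 Comparison with the original statements

### 5.1 The threshold on the regularization parameter

Corollaries 6 and 9 of DDO are worded with one $\bar\lambda$ for all $\mu<\mu_*$. The following example, verified in Appendix B.1, shows that $\mu$ has to be chosen first.

**Proposition 5.** *Let $X=I_2$, $Y=\frac12\begin{pmatrix}3&1\\1&3\end{pmatrix}$, $r=1$ and $h=\|\cdot\|_{1,2}$, so that $\mu_*=\frac34$. Let $0\le\lambda<1/\sqrt2$, $t>0$ and*

$$\mu>m_\lambda:=1-\frac1{2(2-\sqrt2\lambda)}.$$

*Then the inequality $\gamma_t\ge\mu\,[F^\lambda-F^{\lambda,*}]$ fails in every neighborhood of the set of minimizers.*

For $\lambda>0$ we have $m_\lambda<\mu_*$, so taking $t\le\frac12$ and $\mu\in(m_\lambda,\mu_*)$ rules out a threshold independent of $\mu$. Since $m_0=\mu_*$, the example also shows that $\mu_*$ cannot be increased in general.

For the convergence rate alone, one threshold does serve all $\mu$, once the parameter $\beta$ of the algorithm is fixed. We prove this in Appendix B.2.

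**Proposition 6.** *Corollary 4 holds with $\rho=\beta(2-\beta)\mu/L_X$. In particular, the single choice $\mu=\mu_*/(2-\beta)$ gives $\rho=\beta\mu_*/L_X$.*

### 5.2 Strong convexity on cones

The geometric description from which DDO start follows from Theorem 2, as we show in Appendix B.3. Let $\Omega:=\{U_*R:R\in\mathcal O_r\}$, and let $\mathcal C(R)$ be the set of matrices for which $U_*R$ is a closest point of $\Omega$.

**Corollary 7.** *Let $0\le\mu<\mu_*$. If $\delta$ is small enough, then $\nabla f$ is $L_X$-Lipschitz on $\mathcal V^0$. Moreover, for all $0\le\lambda<\bar\lambda$ and $R\in\mathcal O_r$, the set $\mathcal C(R)\cap\mathcal V^\lambda$ is convex and $F^\lambda$ is $\mu$-strongly convex on it.*

Theorem 4 of DDO is the case $\lambda=0$ and $X=Y=\operatorname{diag}(s_1,\dots,s_\ell)$, where $\ell$ is the rank of $B$. Indeed, $f$ is then their $f_a$, with $\nu_X=s_\ell^2$ and $L_X=s_1^2$. (The ratio $s_{r+1}^2/s_r^2$ is inverted by a misprint in their statement.)

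Their Corollaries 5 and 6 use different cones, obtained from the diagonal case by a change of variables. On those cones, the stated modulus can fail. Take $X=I_3$, $Y=\operatorname{diag}(2,1,\frac12)$ and $r=2$, so that $\mu_*=\frac34$. For $|z|<1$, their cone indexed by $I_2$ contains

$$U(z):=Y\begin{pmatrix}1&z\\z&1\\0&0\end{pmatrix},\qquad\text{with}\qquad f(U(z))=\tfrac52(1+z^2)-\sqrt{25+9z^2}.$$

The second derivative at the minimum $z=0$ is $\frac{16}5$, and $\|dU/dz\|^2=5$. The curvature is thus $\frac{16}{25}<\frac34$. Corollaries 3 and 4 show that their final constants are nevertheless valid.

## Conclusion

Local linear convergence for SRRR follows from an inequality between two suitably aligned points. The regularizer enters only through its non-negativity, convexity and orthogonal invariance. As in DDO, the result is local and restricted to small $\lambda$. Since Lemma 1 holds wherever $b>0$, it may also be useful for larger values of $\lambda$.

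## A Proofs for Section 4

### A.1 Proof of Lemma 1

Write $V:=V_U$. By the polar decomposition, there is $R\in\mathcal O_r$ such that $K:=V^TY^TXU'R$ is symmetric with $K\succeq bI_r$. Let $D:=U'R-U$. By (3),

$$Y^TXU'R=VK+E,\qquad\text{where }E:=(I-VV^T)Y^TXD=(I-VV^T)B^TMD.$$

In particular, $\|E\|\le a\|XD\|$.

Let $V'\in\mathrm{St}$ and $H:=V'-V$. Expanding $V'^TV'=I_r$ gives $V^TH+H^TV=-H^TH$. As $K$ is symmetric, $\langle VK,H\rangle=-\frac12\langle K,H^TH\rangle\le-\frac b2\|H\|^2$. Therefore

$$\phi(U'R,V)-\phi(U'R,V')=\langle VK+E,H\rangle\le-\frac b2\|H\|^2+\|E\|\,\|H\|\le\frac{\|E\|^2}{2b}\le\frac{a^2}{2b}\|XD\|^2.$$

Choosing $V'$ to minimize $\phi(U'R,\cdot)$, we get

$$f(U')=f(U'R)\ge\phi(U+D,V)-\frac{a^2}{2b}\|XD\|^2.$$

The identity in (4) concludes the proof. ∎

### A.2 Proof of Theorem 2

Let $q:=1-\mu/\nu_X$, so that $q>s_{r+1}^2/s_r^2$. The sets $\mathcal K_\delta:=\{\phi\le f^*+\delta\}\subset\mathbb R^{p,r}\times\mathrm{St}$ are compact and decrease to the set $\mathcal K_0$ in (6) as $\delta\downarrow0$.

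If $(U,V)$ and $(U',V')$ belong to $\mathcal K_0$, then $a(V)=s_{r+1}$ because $VV^T=Q_rQ_r^T$, and $b(V,U')=s_r^2$ because $Q_r^TY^TXU_*=S_r^2$. Hence the strict inequality

$$a(V)^2<q\,b(V,U')$$

holds on $\mathcal K_0\times\mathcal K_0$. Both sides are continuous, so by compactness it holds on $\mathcal K_\delta\times\mathcal K_\delta$ for some $\delta>0$.

If $f(U),f(U')\le f^*+\delta$, then $(U,V_U)$ and $(U',V_{U'})$ lie in $\mathcal K_\delta$. Thus $b>0$ and $1-a^2/b>\mu/\nu_X$ in Lemma 1. Since $\|XD\|^2\ge\nu_X\|D\|^2$, we obtain (7). Taking $U'=U$ gives $b(V_U,U)>0$, so $Y^TXU$ has rank $r$. ∎

### A.3 Proof of Corollary 3

Apply Theorem 2 to $U$ and a minimizer $U'$ of $F^\lambda$. Since $h(U+D)=h(U')$, inequality (7) gives

$$\langle\nabla f(U),D\rangle+\tfrac\mu2\|D\|^2+\lambda h(U+D)-\lambda h(U)\le F^{\lambda,*}-F^\lambda(U).$$

Let $\theta:=\min(1,t\mu)$. By the convexity of $h$, and then because $\theta/t\le\mu$,

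$$\begin{aligned}-t\gamma_t(U)&\le\tilde F^\lambda_{t,U}(U+\theta D)-F^\lambda(U)\\&\le\theta\Big[\langle\nabla f(U),D\rangle+\tfrac\theta{2t}\|D\|^2+\lambda h(U+D)-\lambda h(U)\Big]\\&\le\theta\,\big[F^{\lambda,*}-F^\lambda(U)\big].\end{aligned}$$

Dividing by $-t$ proves the first claim. For the second, take $\lambda=0$ and $t\mu\le1$. ∎

### A.4 Proof of Corollary 4

By (4), condition (LS) holds whenever $t\le1/L_X$. So either the first trial is accepted and $t_j\ge t_{j-1}$, or the last rejected trial $t_j/\beta$ exceeds $1/L_X$. In both cases $t_j>\beta/L_X$. By (LS) and Corollary 3,

$$F^\lambda(U_j)-F^\lambda(U_{j+1})\ge t_j\gamma_{t_j}(U_j)\ge\min(1,t_j\mu)\big[F^\lambda(U_j)-F^{\lambda,*}\big].$$

Since $\mu\le L_X$, we have $\min(1,t_j\mu)\ge\beta\mu/L_X$. The objective has not increased, so $U_{j+1}\in\mathcal V^\lambda$. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 5

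Write $U=\frac1{\sqrt2}(x+y,\,x-y)^T$ and $c:=\sqrt2\lambda<1$. In these orthonormal coordinates,

$$F^\lambda=\tfrac12(x^2+y^2)-\sqrt{4x^2+y^2}+c\max(|x|,|y|).$$

The triangle inequality gives $\sqrt{4x^2+y^2}\le c|x|+(2-c)\|U\|$. Hence $F^\lambda\ge\frac12\|U\|^2-(2-c)\|U\|\ge-\frac12(2-c)^2$, with equality at $(x,y)=(2-c,0)$. Near this minimizer $F^\lambda$ is smooth, and its Hessian at the minimizer is $\operatorname{diag}(1,m_\lambda)$.

At nearby points, bounding $h$ below by its tangent in the model gives $\gamma_t\le\frac12\|\nabla F^\lambda\|^2$. Along $(2-c,y)$, the ratio $\frac12\|\nabla F^\lambda\|^2/(F^\lambda-F^{\lambda,*})$ tends to $m_\lambda<\mu$ as $y\to0$. ∎

### B.2 Proof of Proposition 6

Write $U:=U_j$, $U_+:=U_{j+1}$ and $t:=t_j>\beta/L_X$. It suffices to find $t'\ge\beta(2-\beta)/L_X$ such that $F^\lambda(U_+)\le\min\tilde F^\lambda_{t',U}$, since we can then apply Corollary 3 with $t'$, as in Appendix A.4.

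If $t\ge1/L_X$, take $t'=t$ and use (LS). Otherwise, take $t':=t(2-tL_X)\ge\beta(2-\beta)/L_X$. Consider the convex function

$$g(U'):=f(U)+\langle\nabla f(U),U'-U\rangle+\lambda h(U').$$

By the optimality of $U_+$, the matrix $G:=(U-U_+)/t$ is a subgradient of $g$ at $U_+$. For every $U'$, it follows that

$$\begin{aligned}\tilde F^\lambda_{t',U}(U')&\ge g(U_+)+t\|G\|^2+\langle G,U'-U\rangle+\tfrac1{2t'}\|U'-U\|^2\\&\ge g(U_+)+\big(t-\tfrac{t'}2\big)\|G\|^2\\&=g(U_+)+\tfrac{L_X}2\|U_+-U\|^2.\end{aligned}$$

By (4), the last expression is at least $F^\lambda(U_+)$. ∎

### B.3 Proof of Corollary 7

By invariance, it suffices to study $R=I_r$. By the solution of the Procrustes problem, $U\in\mathcal C(I_r)$ if and only if $\operatorname{tr}(U_*^TU)=\|U_*^TU\|_*$, that is, if and only if $U_*^TU$ is symmetric positive semidefinite. Thus $\mathcal C(I_r)$ is a convex cone in the subspace $T:=\{D:U_*^TD\text{ is symmetric}\}$. Since $U_*^TU_*\succ0$, it contains $U_*+D$ for all small $D\in T$.

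Fix $\mu'\in(\mu,\mu_*)$. As $\nabla f(U_*)=0$, Theorem 2 gives, for small $D\in T$,

$$f(U_*+D)-f^*\ge\tfrac{\mu'}2\operatorname{dist}(U_*+D,\Omega)^2=\tfrac{\mu'}2\|D\|^2.$$

So the Hessian of $f$ at $U_*$ is at least $\mu'$ as a quadratic form on $T$. It is also positive semidefinite on the whole space. By continuity, there is $\varepsilon>0$ such that, within distance $2\varepsilon$ of $U_*$, the Hessian is at least $\mu$ on $T$ and at least $-L_X$ on the whole space. By (4), it is at most $L_X$.

Choose $\delta$ so small that every $U\in\mathcal V^0$ satisfies $\operatorname{dist}(U,\Omega)\le\varepsilon$ and $\|\nabla f(U)\|\le L_X\varepsilon/2$. The function $F^\lambda$ is $\mu$-strongly convex on the convex set $\mathcal C(I_r)\cap\{\|U-U_*\|\le\varepsilon\}$. Since $\mathcal V^\lambda\subset\mathcal V^0$, the set $\mathcal C(I_r)\cap\mathcal V^\lambda$ is a sublevel set of this restriction. This proves both convexity claims.

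Finally, let $U,U'\in\mathcal V^0$. If $\|U-U'\|\le\varepsilon$, the segment between them lies within $2\varepsilon$ of a point of $\Omega$, and the Hessian bounds give $\|\nabla f(U)-\nabla f(U')\|\le L_X\|U-U'\|$. Otherwise, $\|\nabla f(U)-\nabla f(U')\|\le L_X\varepsilon\le L_X\|U-U'\|$. ∎
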